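# Factorized decoders for log-concave laws: the price of conditional independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative models decode the coordinates, or the views, of a data point independently given a latent variable. The latent variable must then carry at least the dual total correlation of the data. For log-concave laws with $d$ scalar coordinates, the best bound known to us on the excess over this minimum is $d^2+9d\log d$ nats, due to Li and El Gamal. We show that the worst-case excess is $d\log d+O(d)$. For vector-valued blocks it is of order $m\log m$, where $m$ is the dimension outside the largest block, and we determine it up to $O(m)$ when that block is large enough. We also treat variational autoencoders whose evidence lower bound may fall $\delta\in[1,d]$ nats short of the optimum. For log-concave laws with bounded condition number and a coordinatewise decoder, the optimal worst-case rate is $\frac d4\log(d/\delta)+O(d\log\log d)$. Gaussian laws with the same condition number need only $O(d)$.

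## 1 Introduction

We study a random vector $X=(X_0,\dots,X_k)$, split into blocks $X_i\in\mathbb R^{d_i}$, that is to be generated in two stages. A latent variable $W$ is drawn first, and each block is then drawn from $W$ independently of the others. Such *factorized decoders* appear in autoencoders with continuous or discrete codes [15, 25], where the blocks are single coordinates. They also appear in multimodal models [21, 27], where the blocks are views, and in mixtures of mean-field approximations [13].

Every law can be generated in this way by taking $W=X$, so the question is how much information $W$ has to carry. The least possible mutual information $I(W;X)$ is Wyner's common information [19, 28]. The least possible entropy of a discrete $W$ is the exact common information [17]. Both are known in closed form only in special cases. Both are bounded below by the dual total correlation, an explicit quantity which for two blocks is their mutual information. For general laws this lower bound can be far from the truth [12].

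Li and El Gamal [18] showed that log-concavity keeps the discrepancy bounded. For $d$ scalar variables, the exact common information exceeds the dual total correlation by at most $d^2+9d\log d$ nats. To our knowledge this bound has not been improved, and the true order of the excess has remained open. Gaussian examples suggest that it could be much smaller in many cases: it is linear in the dimension for two Gaussian views [22], and for any Gaussian law with bounded condition number.

We determine the order of the excess for every block structure. The quadratic term is unnecessary. The linear behaviour of the Gaussian examples, however, fails for log-concave laws, even with condition number arbitrarily close to one.

**Contributions**

- We construct an exact discrete code with excess at most $m\log m+\frac12\sum_{i\ge1}d_i\log d_i+7m$, where $m=d_1+\dots+d_k$. The bound does not depend on $d_0$ (Theorem 2).
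- We show that no latent variable, discrete or continuous, improves this bound by more than $O(m)$ in the worst case. This holds when all blocks are scalar, and for arbitrary $d_1,\dots,d_k$ when $d_0\ge4m^3$ (Theorem 3).
- For well-conditioned laws and coordinatewise decoders, we find the optimal trade-off between the rate of a variational autoencoder and its evidence lower bound (Proposition 4 and Theorem 5). The lower bound applies to every block structure.

**Notations** Logarithms are natural. We write $H$ for Shannon entropy, $h$ for differential entropy, $|\cdot|$ for the Euclidean norm, $\mathrm B(x,r)$ for a closed ball and $\gamma$ for the standard Gaussian law. The vector $X$ without block $i$ is $X_{-i}$. We set $Z=(X_1,\dots,X_k)\in\mathbb R^m$, with $k\ge1$, and $d=d_0+m$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_\kappa$ may depend on $\kappa$.

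## 2 Exact Factorized Decoders

We first recall the three measures of dependence involved. We then describe the code and state matching upper and lower bounds.

### 2.1 From dual total correlation to common information

**Definition 1 (Common information).** A random variable $W$ *separates* $X$ if $X_0,\dots,X_k$ are independent given $W$. We set
$$
\mathsf J(X)=\inf I(W;X),\qquad \mathsf G(X)=\inf H(W),
$$
where the infima run over separating variables, discrete ones in the second case.

Throughout the paper we work under the following assumption, which makes the entropies of all marginals of $X$ finite.

**A1.** $X$ has a density $f=e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous.

The dual total correlation is
$$
\mathsf D(X)=h(X)-\sum_{i=0}^k h(X_i\mid X_{-i})=h(Z)-\sum_{i=1}^k h(X_i\mid X_{-i}). \tag{1}
$$
If $W$ separates $X$, then $h(X_i\mid W)=h(X_i\mid W,X_{-i})\le h(X_i\mid X_{-i})$. Since $I(W;X)=h(X)-\sum_i h(X_i\mid W)$, it follows that
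$$
\mathsf D(X)\le\mathsf J(X)\le\mathsf G(X).
$$
The theorem of [18] states that $\mathsf G(X)\le\mathsf D(X)+d^2+9d\log d$ under A1 when all $d_i=1$. For $d=2$, it bounds the excess by $24$ bits.

### 2.2 A dyadic code and its optimality

Let $B$ be an invertible block-diagonal $m\times m$ matrix with blocks of sizes $d_1,\dots,d_k$. A *cell of level* $l\ge0$ is the image under $B$ of a half-open dyadic cube of side $2^{-l}$. Every cell is a product of $k$ parallelepipeds, and any two cells are nested or disjoint. Algorithm 1 is a variant of the dyadic decomposition of [18] in which only $Z$ is quantized.

> **Algorithm 1: Dyadic encoder and factorized decoder**
>
> **Encoder.** Input: $X=(X_0,Z)$.
> 1. Set $T=V(X)+E$, where $E$ is an independent standard exponential variable.
> 2. Return the largest cell $W$ such that $Z\in W\subset\{z: V(X_0,z)\le T\}$.
>
> **Decoder.** Input: a cell $W$.
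> 1. Draw $X_1,\dots,X_k$ independently and uniformly from the $k$ factors of $W$.
> 2. Independently, draw $X_0$ from its conditional law given $W$.

The excess of this code is governed by
$$
\Gamma=m\log m+\frac12\sum_{i=1}^k d_i\log d_i ,
$$
which lies between $m\log m$ and $\frac32m\log m$.

**Theorem 2.** Assume A1. There is a matrix $B$ for which the output $W$ of the encoder is almost surely defined, separates $X$, and satisfies $H(W)\le \mathsf D(X)+\Gamma+4.5m+2$. In particular,
$$
\mathsf G(X)\le\mathsf D(X)+\Gamma+7m .
$$

The proof is in Appendix A.1. Any block can serve as $X_0$, and its dimension does not enter the bound. For two scalar variables the excess is below $10$ bits. The next result shows that both terms of $\Gamma$ are needed, with their constants.

**Theorem 3.**

(i) If all $d_i=1$, there is a law satisfying A1 with $\mathsf J(X)\ge\mathsf D(X)+d\log d-1$.

(ii) For any $d_1,\dots,d_k$ and any $d_0\ge4m^3$, there is a law satisfying A1 with $\mathsf J(X)\ge\mathsf D(X)+\Gamma-Cm$.

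The laws are described in Section 5 and the proof is in Appendix A.2. For coordinatewise decoders the worst-case excess is therefore $d\log d+O(d)$. For two views, one of dimension $m$ and one of unrestricted dimension, it is $\frac32m\log m+O(m)$. The upper bound concerns $\mathsf G$ and the lower bound concerns $\mathsf J$, so these answers hold for discrete and continuous latent variables alike.

## 3 Approximate version: variational autoencoders

A trained model is never exact, and one may ask whether the logarithmic factor comes only from exactness or from hard boundaries. Consider an encoder $q(dw\mid x)$, a prior $p(dw)$ and a decoder $p(x\mid w)=\prod_i p_i(x_i\mid w)$, all unrestricted. The *rate* is $\mathbb E\,\mathrm{KL}(q(\cdot\mid X)\|p)$, and the expected evidence lower bound (ELBO) is $\mathbb E\log p(X\mid W)$ minus the rate [1]. By the chain rule,
$$
\begin{aligned}
\text{rate}&=I(W;X)+\mathrm{KL}(P_W\|p),\\
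-h(X)-\mathrm{ELBO}&=\mathbb E\,\mathrm{KL}\big(P_{X|W}\,\|\,p(\cdot\mid W)\big)+\mathrm{KL}(P_W\|p).
\end{aligned}
$$
For a given encoder, both lines are minimized by $p=P_W$ and $p_i=P_{X_i|W}$. The least rate at which the ELBO comes within $\delta$ of its upper limit $-h(X)$ is thus
$$
\mathsf J_\delta(X)=\inf\Big\{I(W;X):\ \mathbb E\,\mathrm{KL}\Big(P_{X|W}\,\Big\|\,\bigotimes_{i=0}^kP_{X_i|W}\Big)\le\delta\Big\}.
$$
For two blocks this is the relaxed common information of [11]. We study it for smooth laws.

**A2.** $V$ is twice continuously differentiable and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $\alpha>0$ and $\beta/\alpha\le\kappa$.

**Proposition 4.** Assume A2. Then $\mathsf D(X)\le\frac m2\log\kappa$ and, for $0<\delta\le d$,
$$
\mathsf J_\delta(X)\le\frac d4\log\frac d\delta+\frac d2\log(2\kappa).
$$

A Gaussian vector satisfying A2 is the sum of a Gaussian vector $W$ and independent $\mathcal N(0,I/\beta)$ noise. It therefore has $\mathsf J(X)\le\frac d2\log\kappa$, with no factor $\log d$. Beyond Gaussian laws that factor cannot be removed.

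**Theorem 5.** Let $\kappa>1$, $\delta\ge1$ and $m\ge3$, and let $X_0$ be a block of largest dimension. There is a law $\pi$ satisfying A2, with $\mathrm{KL}(\pi\|\gamma)\le C\delta\log^4m$, such that for $X\sim\pi$
$$
\mathsf J_\delta(X)\ge\frac m4\log\frac m\delta-C_\kappa\,m\log\log m. \tag{2}
$$
Moreover, if a mixture of $M$ laws with independent blocks is within total variation distance $1/2$ of $\pi$, then $\log M$ is at least the right-hand side of (2).

Both results are proved in Appendix B. For coordinatewise decoders $m=d-1$, and the two bounds agree up to $O_\kappa(d\log\log d)$ for all $1\le\delta\le d$. For two views, $I(X_0;X_1)\le\mathrm{KL}(\pi\|\gamma)$. Taking $\delta=1$ thus gives views that share only $O(\log^4m)$ nats, yet require a latent variable carrying $(\frac14-o(1))m\log m$ nats.

**Corollary 6.** Let $X_0$ be a block of largest dimension. Over all laws satisfying A1, the suprema of $\mathsf J-\mathsf D$ and of $\mathsf G-\mathsf D$ lie between $(\frac14-o(1))\,m\log m$ and $(\frac32+o(1))\,m\log m$ as $m\to\infty$, uniformly in the block structure.

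Indeed, the upper bound is Theorem 2. The lower bound is Theorem 5 with $\kappa=2$ and $\delta=1$, since $\mathsf J\ge\mathsf J_1$ and $\mathsf D\le m$ by Proposition 4.

## 4 Related Work

The closest work is [18]; see [29] for a survey of common information. We take three ideas from [18]: passing to a uniform law by adding a height variable, decomposing into maximal dyadic cells, and bounding the volume lost under erosion by projections. The new step compares these projections directly with the conditional entropies in (1). It uses log-concavity of the covariogram, a device known from proofs of Zhang's projection inequality [2, 10]. A choice of basis within each block then handles vector-valued blocks.

Another line of work decomposes a measure into nearly independent pieces at a small cost in information. Austin [4] controls the cost by the dual total correlation, with independence measured in a transport distance. Correlation rounding [14] and stochastic localization [7, 8] control the covariances of the pieces. Proposition 4 is a short application of the Gaussian channel used in [7, 8]. Theorem 5 shows that, when independence of the coordinates is measured in relative entropy, no other channel does substantially better in the worst case. Common information and conditional total correlation are used as training objectives in [9, 21].

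Our lower bounds also borrow classical tools. In Theorem 3(ii), the volume estimate for an intersection of slabs is of the type found in [6], and the polarity argument is related to the use of Mahler volumes in polytope approximation [3]. Theorem 5 rests on the familiar fact that a random bipartite graph has no large complete subgraph, together with the counting argument of Kővári, Sós and Turán [16].

## 5 Extremal examples

### 5.1 Laws with hard constraints

**A thin slab.** Let $X_1,\dots,X_m,\xi$ be independent and uniform on $[0,1]$, and set
$$
X_0=X_1+\dots+X_m+\eta\,\xi,\qquad \eta=1/(2m). \tag{3}
$$
This law is uniform on a parallelepiped. A single coordinate can typically move over a range $\eta$ when the others are fixed. Independent coordinates must share that range among themselves.

**Constraints with random normals.** Let $N=m^2$ and let $Z$ be uniform on $[-\sqrt m,\sqrt m]^m$. For $l=1,\dots,2N$, let $U_l\sim\mathcal N(0,I_m)$ and let $S_l$ be exponential with mean $N$. All these variables are independent. Define
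$$
Y_l=NU_l-Z,\qquad T_l=\tfrac12|U_l|^2+S_l/N,\qquad X_0=(Y_l,T_l)_{l\le2N}. \tag{4}
$$
Given $X_0$, the vector $Z$ is confined by $2N$ nearly flat constraints, with normals $U_l$ and slacks $S_l$. A separating variable must pay either for locating $Z$ precisely or for describing the normals of the nearest constraints.

### 5.2 A perturbed Gaussian

The law in Theorem 5 is $\gamma$ tilted by a smooth Gaussian random field. Up to logarithmic factors, the field has amplitude $\sqrt\delta$ and correlation length $(\delta d)^{1/4}$, which makes its Hessian small. The tilted law concentrates where the field is high. A product measure cannot concentrate there if two of its factors are spread over many correlation lengths. All factors but one must therefore consist of clusters with variance about $\sqrt{\delta/d}$ per coordinate, which costs $\frac14\log(d/\delta)$ nats per coordinate.

## 6 Conclusions and further research directions

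For log-concave data, the dual total correlation predicts the latent information required by a factorized decoder up to an additive term of order $m\log m$. This order is optimal for every block structure, and it persists for nearly Gaussian laws and approximate decoders.

We have identified the leading constant for coordinatewise decoders and for the case of one dominant block. For two views of equal dimension we only know that it lies between $1/4$ and $3/2$. Our bounds are information-theoretic, and learning a near-optimal code from samples is a separate problem.

## A Proofs of Section 2

We use three elementary facts repeatedly. A law supported on a set $K$ has entropy at most $\log\operatorname{vol}K$. The Gaussian maximizes entropy for a given covariance. The unit ball of $\mathbb R^n$ has volume $\omega_n\le(2\pi e/n)^{n/2}$. When bounding $I(W;X)$ from below we may assume it is finite, so that the conditional laws of $X$ have densities.

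### A.1 Proof of Theorem 2

Three lemmas prepare the proof. For $t>\min V$, the set $K_t=\{V\le t\}$ is compact and convex with nonempty interior. The pair $(X,T)$ of Algorithm 1 has density $e^{-t}\mathbf 1\{x\in K_t\}$. For $v\in\mathbb R^d$ define
$$
g(v)=\int\min\{f(x),f(x+v)\}\,dx,\qquad 
\|v\|_f=|v|\int_{\min V}^\infty e^{-t}\operatorname{vol}_{d-1}(K_t|v^\perp)\,dt ,
$$
where $K|v^\perp$ is the orthogonal projection of $K$ along $v$, and $\|0\|_f=0$.

**Lemma 7.** The function $\|\cdot\|_f$ is a norm, and $g(v)\le e^{-\|v\|_f}$. For any vectors $b_1,\dots,b_m$,
$$
\mathbb P\Big(X+\sum_{j}[-b_j,b_j]\not\subset K_T\Big)\le2\sum_j\|b_j\|_f. \tag{5}
$$

*Proof.* Fix $v\neq0$ and let $c_t(y)$ be the length of the chord of $K_t$ above $y\in v^\perp$. Since $g(v)=\int e^{-t}\operatorname{vol}(K_t\cap(K_t-v))\,dt$, for $s>0$ we have
$$
\frac{1-g(sv)}s=\int e^{-t}\int_{v^\perp}\min\{c_t(y)/s,\,|v|\}\,dy\,dt .
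$$
As $s\downarrow0$ this increases to $\|v\|_f$.

The function $(x,v)\mapsto\min\{f(x),f(x+v)\}$ is log-concave, and marginals of log-concave functions are log-concave [20]. Hence $-\log g$ is convex. It vanishes at $0$ and is finite nearby, because $g$ is continuous. Its directional derivative at $0$ is $\|\cdot\|_f$, which is therefore finite, sublinear and at most $-\log g$. By definition $\|\cdot\|_f$ is even and positive away from $0$, so it is a norm.

For a compact convex $K\subset K_t$, passing to $\{x:x+[-b,b]\subset K\}$ shortens each chord parallel to $b$ by at most $2|b|$. This removes volume at most $2|b|\operatorname{vol}_{d-1}(K_t|b^\perp)$ and leaves a compact convex subset of $K_t$. Apply this step successively to $b_1,\dots,b_m$, starting from $K_t$, and integrate against $e^{-t}dt$ to obtain (5). ∎

We identify $\mathbb R^{d_i}$ with the subspace of $\mathbb R^d$ corresponding to block $i$.

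**Lemma 8.** For every $i$, $\ h(X_i\mid X_{-i})\le1+\log\int_{\mathbb R^{d_i}}g(v)\,dv$.

*Proof.* Let $p$ be the conditional density of $X_i$ given $X_{-i}$, and set $Q=\int\min\{p(X_i),p(u)\}\,du$. Then $\int_{\mathbb R^{d_i}}g=\mathbb E[Q/p(X_i)]$, so Jensen's inequality gives
$$
\log\int_{\mathbb R^{d_i}} g\ \ge\ \mathbb E\log Q+h(X_i\mid X_{-i}).
$$
Now $Q\ge\int p(u)\mathbf 1\{p(u)\le p(X_i)\}\,du$. The right-hand side is the conditional distribution function of $p(X_i)$ evaluated at $p(X_i)$, and so it stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E\log Q\ge-1$. ∎

**Lemma 9.** For any norm $\|\cdot\|$ on $\mathbb R^n$ there are vectors $v_1,\dots,v_n$ of norm at most one such that
$$
\log|\det(v_1,\dots,v_n)|\ge\log\int e^{-\|v\|}dv-\frac n2\log(2\pi e\,n).
$$

*Proof.* Draw the $v_j$ independently and uniformly from the unit ball $K$ of the norm, and let $\Sigma=\mathbb E\,v_1v_1^\top$. Expanding the determinant gives $\mathbb E\det(v_1,\dots,v_n)^2=n!\det\Sigma$. The Gaussian entropy bound gives $\det\Sigma\ge(2\pi e)^{-n}(\operatorname{vol}K)^2$. Since $\int e^{-\|v\|}dv=n!\operatorname{vol}K$, some realization satisfies
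$$
|\det(v_1,\dots,v_n)|\ge\big((2\pi e)^nn!\big)^{-1/2}\int e^{-\|v\|}dv .
$$
It remains to use $n!\le n^n$. ∎

*Proof of Theorem 2.* We proceed in three steps.

**1. Choice of the cells.** For each $i\ge1$, apply Lemma 9 to the restriction of $\|\cdot\|_f$ to $\mathbb R^{d_i}$. Divide the resulting $m$ vectors by $2m$ and take them as the columns $b_1,\dots,b_m$ of $B$. Then $\sum_j\|b_j\|_f\le1/2$. By Lemmas 7–9,
$$
-\log|\det B|\le m\log(2m)+\sum_{i=1}^k\Big[1+\frac{d_i}2\log(2\pi e\,d_i)-h(X_i\mid X_{-i})\Big]. \tag{6}
$$

**2. The code separates $X$.** Let $L$ be the level of $W$, with $L=\infty$ if no cell qualifies. The cell of level $l$ containing $Z$ lies in $Z+2^{-l}\sum_j[-b_j,b_j]$. By (5), $\mathbb P(L>l)\le2^{-l}$. Hence $L$ is finite almost surely and $\mathbb EL\le2$.

Given $(X_0,T)$, the vector $Z$ is uniform on $\{z:V(X_0,z)\le T\}$, and the maximal cells inside this set are disjoint. Given $(X_0,T,W)$, it is therefore uniform on $W$. This law is a product over the blocks and does not depend on $X_0$, so $W$ separates $X$.

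**3. Entropy of the code.** The geometric law maximizes entropy on the nonnegative integers for a given mean, so $H(L)\le3\log3-2\log2<2$. Since $L$ is a function of $W$ and $W$ is a function of $(Z,L)$,
$$
H(W)=H(L)+I(W;Z\mid L)\le2+I(W;Z).
$$
By Step 2,
$$
I(W;Z)=h(Z)-\mathbb E\log\operatorname{vol}W\le h(Z)-\log|\det B|+2m\log2 .
$$
Combining this with (6) and (1) gives
$$
H(W)\le\mathsf D(X)+\Gamma+m\big(3\log2+\tfrac12\log(2\pi e)\big)+k+2 .
$$
The coefficient of $m$ is less than $3.5$, and $k\le m$. ∎

### A.2 Proof of Theorem 3

Part (ii) rests on a geometric lemma. It uses the Blaschke–Santaló inequality [23]: a symmetric convex body $K\subset\mathbb R^m$ and its polar satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_m^2$.

**Lemma 10.** Let $K\subset\mathbb R^m$ be nonempty, compact and convex, with support function $\psi(u)=\max_{z\in K}\langle u,z\rangle$. For $u\in\mathbb R^m$ and $t>0$, the set
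$$
\big\{(z,v)\in K\times\mathbb R^m:\ \psi(u+v)+\psi(u-v)-2\langle u,z\rangle\le t\big\}
$$
has volume at most $(4\pi e\,t/m)^m$.

*Proof.* We have $\langle u,z\rangle\le\psi(u)$ on $K$, and $\psi(u+v)+\psi(u-v)\ge2\psi(u)$. The set is therefore contained in $P\times Q$, where
$$
P=\{z\in K:\langle u,z\rangle\ge\psi(u)-t/2\},\qquad Q=\{v:\psi(u+v)+\psi(u-v)\le2\psi(u)+t\}.
$$
We may assume $\operatorname{vol}P>0$. For $z,z'\in P$ and $v\in Q$,
$$
\langle u+v,z\rangle+\langle u-v,z'\rangle\le2\psi(u)+t ,
$$
and so $\langle v,z-z'\rangle\le2t$. Hence $Q\subset2t\,(P-P)^\circ$. Since $\operatorname{vol}P\le\operatorname{vol}(P-P)$, we obtain $\operatorname{vol}P\cdot\operatorname{vol}Q\le(2t)^m\omega_m^2$. ∎

*Proof of Theorem 3(i).* Take the law (3) and a separating $W$. Given $W$, the variable $X_0-\sum_{j\ge1}X_j\in[0,\eta]$ is a sum of $d$ independent terms. The diameters of their supports add up to at most $\eta$. By the inequality of arithmetic and geometric means, $h(X\mid W)\le d\log(\eta/d)$.

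Next, $h(X_0\mid X_{-0})=\log\eta$. For $j\ge1$, the conditional law of $X_j$ given $X_{-j}$ is uniform on an interval of length at least $\min\{\eta,X_j,1-X_j\}$. The expected logarithm of this minimum is $\log\eta-2\eta$. Therefore
$$
I(W;X)-\mathsf D(X)=\sum_{i=0}^m h(X_i\mid X_{-i})-h(X\mid W)\ge d\log d-2m\eta=d\log d-1 .\qquad∎
$$

*Proof of Theorem 3(ii).* Take the law (4), in which $X_0$ has dimension $2m^2(m+1)\le4m^3$. Appending independent Gaussian coordinates to $X_0$ leaves $\mathsf D$ unchanged and cannot decrease $\mathsf J$, so this case suffices. The density of $X$ is proportional to
$$
\mathbf 1\big\{z\in[-\sqrt m,\sqrt m]^m\big\}\prod_{l=1}^{2N}e^{-t_l}\,\mathbf 1\Big\{t_l\ge\frac{|y_l+z|^2}{2N^2}\Big\}, \tag{7}
$$
which is log-concave with a closed convex support. The point $(X_0,Z+v)$ lies in this support exactly when $Z+v$ is in the cube and
$$
\langle U_l,v\rangle+\frac{|v|^2}{2N}\le S_l\qquad\text{for all }l. \tag{8}
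$$

**1. Information in a separating variable.** Let $W$ separate $X$. Let $K_W$ be the closed convex hull of the conditional support of $Z$, and let $\psi_W$ be its support function. Since $X_0$ and $Z$ are independent given $W$, the product of their conditional supports lies in the support of $X$. By convexity, so does $\{X_0\}\times K_W$, almost surely. Thus (8) gives
$$
\psi_W(U_l)-\langle U_l,Z\rangle\le S_l\qquad\text{for all }l. \tag{9}
$$
Let $l_1$ minimize $S_l$ over $l\le N$, and let $l_2$ minimize it over $l>N$. Set $S=S_{l_1}+S_{l_2}$ and $U^\pm=(U_{l_1}\pm U_{l_2})/2$. The variables $Z,U^+,U^-,S$ are independent functions of $X$, with $U^\pm\sim\mathcal N(0,I_m/2)$ and $\mathbb ES=2$.

Adding (9) for $l_1$ and $l_2$ shows that $(Z,U^-)$ belongs to the set of Lemma 10 with $K=K_W$, $u=U^+$ and $t=S$. Consequently,
$$
\begin{aligned}
I(W;X)&\ge I(W;Z,U^-\mid U^+,S)\\
&=h(Z)+h(U^-)-h(Z,U^-\mid W,U^+,S)\\
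&\ge h(Z)+m\log m-m\log(8\pi e).
\end{aligned} \tag{10}
$$
The last line uses Lemma 10, Jensen's inequality and $h(U^-)\ge0$.

**2. Conditional entropies.** Fix $i\ge1$ and write $n=d_i$. Let $U_l'$ be the part of $U_l$ in block $i$, and let $S_*=\min_lS_l$. By (7), $X_i$ is uniform given $X_{-i}$. By (8), its conditional support contains $X_i+K'$, where $K'\subset\mathbb R^n$ is the intersection of three families of slabs:
$$
|v_j|\le\sqrt m-|Z_j|,\qquad |v_j|\le\sqrt{NS_*/n},\qquad|\langle U_l',v\rangle|\le S_l/2 .
$$
Here $j$ runs over the coordinates of block $i$, and $l\le2N$.

Šidák's inequality [24] states that a centred Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs. We apply it to $\mathcal N(0,nI_n)$, whose density is at most $(2\pi n)^{-n/2}$. Writing each slab as $\{|\langle u,v\rangle|\le b\}$, we get
$$
\log\operatorname{vol}K'\ge\frac n2\log(2\pi n)-\sum_{\text{slabs}}\varphi\Big(\frac b{\sqrt n\,|u|}\Big),\qquad\varphi(x)=-\log\mathbb P\big(|\mathcal N(0,1)|\le x\big).
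$$
The function $\varphi$ is decreasing and $c_0=\int_0^\infty\varphi$ is finite. If a positive random variable $\zeta$ has density at most $c$, then $\mathbb E\varphi(\zeta)\le c\,c_0$. We bound the three families in turn.

- In the first, the argument of $\varphi$ has density at most $\sqrt{n/m}\le1$. The $n$ terms contribute at most $c_0n$ in expectation.
- In the second, the argument is at least $\sqrt{S_*}$, which has density $4xe^{-2x^2}\le2$. These terms contribute at most $2c_0n$.
- In the third, the argument has density at most $2\sqrt n\,|U_l'|/N$ given $U_l'$. Since $\mathbb E|U_l'|\le\sqrt n$, the $2N$ terms contribute at most $4c_0n$.

Hence $h(X_i\mid X_{-i})\ge\mathbb E\log\operatorname{vol}K'\ge\frac12d_i\log d_i-7c_0d_i$. Together with (1) and (10), this gives $I(W;X)-\mathsf D(X)\ge\Gamma-Cm$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 4

We use three standard inequalities [5]. Under A2, $\operatorname{Cov}X\preceq I/\alpha$. Stam's inequality states that a density $p$ on $\mathbb R^n$ with $\mathbb E_p|\nabla\log p|^2\le\beta n$ has entropy at least $\frac n2\log(2\pi e/\beta)$. The Gaussian log-Sobolev inequality states that $\mathrm{KL}(p\|q)\le\frac{\sigma^2}2\mathbb E_p|\nabla\log(p/q)|^2$ when $q$ is Gaussian with covariance $\sigma^2I$.

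The covariance bound gives $h(Z)\le\frac m2\log(2\pi e/\alpha)$. By integration by parts, $\mathbb E[|\nabla_iV|^2\mid X_{-i}]=\mathbb E[\Delta_iV\mid X_{-i}]\le\beta d_i$, where derivatives are taken in block $i$. Thus $h(X_i\mid X_{-i})\ge\frac{d_i}2\log(2\pi e/\beta)$, and (1) yields $\mathsf D(X)\le\frac m2\log\kappa$.

Now let $W=X+\sigma\xi$ with $\xi\sim\gamma$ independent of $X$. Set $u(W)=\mathbb E[\nabla V(X)\mid W]$ and $q_W=\mathcal N(W-\sigma^2u(W),\sigma^2I)$, which is a product law. The gradient of $\log(dP_{X|W}/dq_W)$ is $u(W)-\nabla V$. Therefore
$$
\mathbb E\,\mathrm{KL}(P_{X|W}\|q_W)\le\frac{\sigma^2}2\mathbb E|\nabla V(X)-u(W)|^2\le\frac{\sigma^2}2\mathbb E|\nabla V(X)-\nabla V(W)|^2\le\frac{\beta^2\sigma^4d}2 .
$$
Replacing $q_W$ by the product of the conditional marginals can only decrease the left-hand side. With $\sigma^2=\sqrt{2\delta/d}/\beta$, the variable $W$ is thus admissible for $\mathsf J_\delta$, and
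$$
I(W;X)\le\frac d2\log\Big(1+\frac1{\alpha\sigma^2}\Big)\le\frac d2\log\Big(2\kappa\sqrt{d/\delta}\Big).\qquad∎
$$

### B.2 Proof of Theorem 5

Split the coordinates into two nonempty sets and write points as $(y,z)$. A tuple is *separated* if its points are at mutual distances greater than $\rho$. An *$(s,\rho)$-grid* is a set $\{(y_i,z_j):i,j\le s\}$ in which both $(y_i)$ and $(z_j)$ are separated. The first lemma is the argument of [16], written for measures.

**Lemma 11.** Let $\mu\otimes\nu$ be a product probability measure, and let $\mathsf A$ be a Borel set containing no $(s,\rho)$-grid. Suppose that $\mu(\mathrm B(y,\rho))\le\tau$ and $\nu(\mathrm B(z,\rho))\le\tau$ for every $(y,z)\in\mathsf A$, where $s\tau\le1$. Then $\mu\otimes\nu(\mathsf A)\le3\tau^{1/s}$.

*Proof.* Draw $y_1,\dots,y_s\sim\mu$ and $z\sim\nu$ independently. Let $q$ be the probability that $(y_i)$ is separated and that $(y_i,z)\in\mathsf A$ for all $i$.

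Given $z$, each new point $y_i$ must fall in the section $\mathsf A_z$ and avoid fewer than $s$ balls of mass at most $\tau$. By Jensen's inequality,
$$
q\ge\mathbb E\big(\mu(\mathsf A_z)-s\tau\big)_+^s\ge\big(\mu\otimes\nu(\mathsf A)-s\tau\big)_+^s .
$$
Given a separated tuple $(y_i)$, the set of admissible $z$ contains no separated $s$-tuple. It is therefore covered by fewer than $s$ balls of radius $\rho$ centred in it, and so $q\le s\tau$. We conclude that $\mu\otimes\nu(\mathsf A)\le s\tau+(s\tau)^{1/s}\le2s^{1/s}\tau^{1/s}\le3\tau^{1/s}$. ∎

The second lemma constructs the law. Set
$$
\lambda=\log d,\qquad a^2=\delta\lambda^4,\qquad\ell^2=a\lambda\sqrt d,\qquad\rho^2=10\lambda\ell^2,\qquad s=\Big\lceil\frac d{\delta\lambda^2}\Big\rceil .
$$

**Lemma 12.** Let $d$ exceed an absolute constant and let $1\le\delta\le d/\lambda^{12}$. There is a smooth compactly supported function $\Phi$ such that the law $\pi\propto e^{\Phi}\gamma$ and the set $\mathsf T=\{\Phi\ge a^2/4\}$ have the following properties.

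(i) $\|\nabla^2\Phi\|_{\rm op}\le C/\sqrt\lambda$, $\ d\pi/d\gamma\le e^d$, and $\mathrm{KL}(\pi\|\gamma)\le3a^2$.

(ii) $\pi(\mathsf T)\ge1-1/\lambda$.

(iii) For every split of the coordinates, $\mathsf T$ contains no $(s,\rho)$-grid.

*Proof.* The hypotheses give $a^2\le d/\lambda^8$, $1\le\ell^2\le d/\lambda^3$ and $s\le d$. Let $F_0$ be the smooth centred Gaussian field with covariance $e^{-|x-x'|^2/2}$, and let $F(x)=F_0(x/\ell)$. Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff, equal to $1$ on $\mathrm B(0,d)$ and to $0$ outside $\mathrm B(0,2d)$, with $\|\nabla^j\chi\|\le Cd^{-j}$ for $j\le2$. Set $\Phi=a\chi F$. We show that (i)–(iii) hold together with positive probability.

**1. Derivatives.** For $j\in\{0,1,2\}$, consider the process $\partial_u^jF_0(x)$ indexed by $|x|\le3d$ and $|u|=1$. The spectral measure of $F_0$ is $\gamma$. The process therefore has variance at most $3$, and its increments have variance
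$$
\int\big|\langle\omega,u\rangle^je^{\mathrm i\langle\omega,x\rangle}-\langle\omega,u'\rangle^je^{\mathrm i\langle\omega,x'\rangle}\big|^2\gamma(d\omega)\le C\big(|u-u'|^2+|x-x'|^2\big).
$$
In the canonical metric, the index set has bounded diameter and covering numbers at most $(Cd/\varepsilon)^{2d}$. Dudley's inequality [26] bounds the expected supremum by $C\int_0^{C}\sqrt{d\log(Cd/\varepsilon)}\,d\varepsilon\le C\sqrt{d\lambda}$. With probability at least $0.99$, we thus have
$$
\sup_{|x|\le3d}\|\nabla^jF(x)\|\le C\ell^{-j}\sqrt{d\lambda},\qquad j=0,1,2. \tag{11}
$$
On this event $|\Phi|\le d$ and $\|\nabla^2\Phi\|_{\rm op}\le Ca\ell^{-2}\sqrt{d\lambda}=C/\sqrt\lambda$.

**2. Normalizing constant.** Let $\mathcal Z=\int e^\Phi d\gamma$ and $\mathcal Z_0=\int_{\mathrm B(0,d)}e^{aF}d\gamma\le\mathcal Z$. Then $\mathbb E\mathcal Z_0\ge(1-1/d)e^{a^2/2}$. Two independent points from $\gamma$ satisfy $|x-x'|^2\ge d$ except with probability $e^{-d/16}$. Hence
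$$
e^{-a^2}\,\mathbb E\mathcal Z_0^2\le\iint\exp\big(a^2e^{-|x-x'|^2/(2\ell^2)}\big)\,d\gamma\,d\gamma\le\exp\big(d\,e^{-\lambda^3/2}\big)+e^{a^2-d/16}=1+o(1).
$$
By Chebyshev's inequality, $\mathcal Z\ge\frac12e^{a^2/2}\ge1$ with probability $1-o(1)$. This gives $\pi(\mathsf T^c)\le2e^{-a^2/4}\le1/\lambda$ and, with Step 1, $d\pi/d\gamma\le e^d$.

By Markov's inequality, $\int e^{2\Phi}d\gamma\le100e^{2a^2}$ with probability at least $0.99$. On these events $\mathrm{KL}(\pi\|\gamma)\le\log\int(d\pi/d\gamma)^2d\gamma\le3a^2$.

**3. Grids.** Suppose that (11) holds and that $\mathsf T$ contains a grid. Its points lie in $\mathrm B(0,2d)$ and satisfy $F\ge a/4$. Round every coordinate to a multiple of $d^{-2}$. Each point moves by at most $1/d$. The $s^2$ rounded points therefore satisfy $F\ge a/8$, and their mutual squared distances are at least $8\lambda\ell^2$.

Fix one rounded configuration with these distances. The covariances of $F$ between its distinct points are at most $d^{-4}$, so the sum of $F$ over its points has variance at most $2s^2$. This sum reaches $s^2a/8$ with probability at most
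$$
e^{-s^2a^2/256}\le e^{-sd\lambda^2/256}.
$$
A configuration is specified by a split and $sd$ rounded coordinates, so there are at most $2^d(7d^3)^{sd}\le e^{Csd\lambda}$ of them. By the union bound, the event that (11) holds and (iii) fails has probability $o(1)$. ∎

*Proof of Theorem 5.* Appending independent standard Gaussian coordinates to $X_0$ preserves all the claims for the law of Lemma 12. We may therefore replace $d_0$ by $\min\{d_0,m\}$. Then $X_0$ is still a largest block, and $d\le2m$.

If $d$ is below a constant depending on $\kappa$, or if $\delta>d/\lambda^{12}$, the right-hand side of (2) is negative for a suitable $C_\kappa$, and we take $\pi=\gamma$. Otherwise we take $\pi$ from Lemma 12. By (i), it satisfies A2 and the stated bound on relative entropy. The rest of the proof has three steps.

**1. Grouping the blocks.** Each block of dimension at least $d/\lambda$ forms its own group. Pack the other blocks greedily into groups of dimension between $d/\lambda$ and $2d/\lambda$, leaving at most one residual group of dimension below $d/\lambda$. There are $r\le\lambda+1$ groups. Removing any one group together with the residual group leaves dimension at least
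$$
d-\max\{d_0,2d/\lambda\}-d/\lambda\ge m-3d/\lambda. \tag{12}
$$

**2. The part of $\mathsf T$ that one product law can cover.** Let $\nu$ be a law with independent blocks, with marginal $\nu_G$ on group $G$, and let $\tau=e^{-d/\lambda}$. Call $G$ *light at $x$* if $\nu_G(\mathrm B(x_G,\rho))\le\tau$, and *heavy* otherwise. Let $\mathsf E_\nu$ be the set of points at which at most one group is light. We claim that
$$
\nu(\mathsf T\setminus\mathsf E_\nu)\le e^{-\delta\lambda/3},\qquad\pi(\mathsf E_\nu)\le e^{-R},\qquad\text{where }R=\frac m4\log\frac m\delta-Cm\log\lambda. \tag{13}
$$

For the first bound, fix $G$ and consider the points of $\mathsf T$ at which $G$ and at least one other group are light. Split the coordinates into $G$ and its complement. The mass of a ball in the complement is at most the mass of its projection on any group. Hence Lemma 11 applies, by Lemma 12(iii). Since $s\le2d/(\delta\lambda^2)$, these points have mass at most $3\tau^{1/s}\le3e^{-\delta\lambda/2}$. Summing over the $r$ groups proves the first bound for large $d$.

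For the second bound, take a maximal family of heavy values of $x_G$ at mutual distances greater than $2\rho$. The balls of radius $\rho$ around them are disjoint, so the family has at most $1/\tau$ members. The balls of radius $2\rho$ around them cover all heavy values. If $G$ has dimension $n\ge d/\lambda$, the heavy values therefore have Gaussian measure at most
$$
\tau^{-1}(2\pi)^{-n/2}\omega_n(2\rho)^n\le\tau^{-1}\theta^{n/2},\qquad\theta=\frac{4e\rho^2\lambda}d=40e\,\lambda^5\sqrt{\delta/d}.
$$
For large $d$ we have $\theta<1$. The groups are independent under $\gamma$. Summing over the group allowed to be light, and using (12) and $d\pi/d\gamma\le e^d$, we obtain
$$
\pi(\mathsf E_\nu)\le e^d\,r\,\tau^{-r}\,\theta^{(m-3d/\lambda)/2}.
$$
Since $\tau^{-r}\le e^{2d}$, $\log(d/\delta)\le\lambda$ and $m\le d\le2m$, the right-hand side is at most $e^{-R}$.

**3. Conclusion.** We may assume $R>0$. For any laws $P,Q$ and any event $\mathsf A$, data processing gives
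$$
\mathrm{KL}(P\|Q)\ge P(\mathsf A)\log\frac1{Q(\mathsf A)}-\log2. \tag{14}
$$
Let $W$ be admissible for $\mathsf J_\delta$, and let $\nu_W=\bigotimes_iP_{X_i|W}$. Apply (14) with $P$ the law of $(W,X)$, with $Q=P_W(dw)\nu_w(dx)$, and with the event $\{x\in\mathsf T\setminus\mathsf E_{\nu_w}\}$. By (13),
$$
\mathbb P(X\in\mathsf T\setminus\mathsf E_{\nu_W})\le\frac{3(\delta+\log2)}{\delta\lambda}\le\frac6\lambda .
$$
Lemma 12(ii) then gives $\mathbb P(X\in\mathsf E_{\nu_W})\ge1-7/\lambda$. Under $P_W\otimes\pi$ the same event has probability at most $e^{-R}$. A second application of (14), with $R\le m\lambda/4$, yields
$$
I(W;X)\ge(1-7/\lambda)R-\log2\ge R-2m ,
$$
which proves (2).

Finally, consider a mixture of laws $\nu_1,\dots,\nu_M$ with independent blocks. By (13), it gives mass at most $e^{-\lambda/3}$ to $\mathsf T\setminus\bigcup_j\mathsf E_{\nu_j}$, while $\pi$ gives this set mass at least $1-1/\lambda-Me^{-R}$. If the total variation distance is at most $1/2$, then $M\ge e^R/4$. ∎
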